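\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Local Minimax Risk of Federated Causal Learning\\ with Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vo, Bhattacharyya, Lee and Leong proved a minimax lower bound of order $1/n$ for the parameters of CausalRFF, a federated causal model with a $d$-dimensional latent confounder and $B$ random Fourier frequencies. We replace this bound by an asymptotic equality. For $B>d$ and an invertible transfer matrix, the minimax risk near almost every parameter has order $n^{-1/2}$. We find its exact constant and attain it with one round of communication. The result covers the treatment, outcome and proxy mechanisms jointly. Its main ingredient is that one generic scalar proxy identifies the whole model up to reflection, and hence all causal effects, whatever the dimension $d$. We also prove a finite-sample lower bound at every parameter. For the Gaussian kernel it grows like $\exp(cB^{1/d}\log B)$, whereas the earlier bound decreases with $B$. With sufficiently many well-conditioned proxies, this exponent is optimal up to the constant $c$.
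\end{abstract}

\section{Introduction}

\emph{Does a drug shorten hospital stays when frailty affects both who receives it and who recovers?} Questions of this kind often involve a confounder that is seen only through noisy proxies, and records that cannot leave the institutions holding them. \citet{vo} proposed CausalRFF for this setting. Each causal mechanism is a linear combination of Random Fourier Features \citep{rr} of a Gaussian confounder, and $m$ sources share coefficients through adaptive factors $\lambda^{s,v}$. With $n_s$ records in source $s$, $d_x$ proxies and $B$ frequencies, their main theoretical result (Lemma~1) is
\begin{equation}\label{eq:old}
\inf_{\hat\theta}\sup_\theta\E\|\hat\theta-\theta\|\ \ge\ \frac{\sqrt{m(d_x+3)}\,\log(2\sqrt m)}{64\sqrt B\,N_\lambda},\qquad N_\lambda=\sum_s n_s\Big(1+\sum_{v\ne s}\lambda^{s,v}\Big)^2 .
\end{equation}
No upper bound accompanies it, and they leave the identifiability of the model to future work. We ask whether the model can be learned at all and, if so, how its risk depends on the sample sizes, the adaptive factors and the number of features.

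We make the following contributions.
\begin{itemize}
\item We prove a finite-sample lower bound that strengthens Eq.~\eqref{eq:old} and holds around every parameter (Theorem~\ref{thm:lower}).
\item We show that one generic scalar proxy identifies all mechanisms up to reflection and makes the Fisher information nonsingular (Theorem~\ref{thm:id}).
\item We deduce the exact asymptotic minimax risk near almost every parameter, together with efficient estimators of the causal effects (Theorem~\ref{thm:exact} and Corollary~\ref{cor}).
\item For the Gaussian kernel, we show that the features cost a factor of at least $\exp(cB^{1/d}\log B)$. We prove a matching upper bound when the proxy mechanism is well conditioned (Theorem~\ref{thm:B}).
\end{itemize}

\section{Related Work}

\textbf{On causal inference:} \citet{louizos} showed that causal effects are identified once the joint law of the confounder and the observations is recovered. The identification argument of \citet{vo} has the same premise. \citet{rissanen} proved consistency for a linear model with a scalar confounder and documented failures in richer models. Classical proxy methods use a known error mechanism, or two proxies with a rank or completeness condition \citep{kuroki,miao}. The single-proxy result of \citet{vollmer} for continuous confounders assumes that the noiseless proxy is an injective function of the confounder. Identifiability results for deep generative models also use forms of injectivity \citep{khemakhem,kivva}. Our proxy mechanism is an unknown map $\R^d\to\R$ that is far from injective. In exchange, we use the Gaussian prior and the Fourier structure.

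\textbf{On federated learning:} \citet{guo} survey federated causal inference. We know of no published improvement of Eq.~\eqref{eq:old}. The federated estimator of \citet{han}, like the minimax theory of \citet{kennedy} and \citet{liu}, assumes observed confounders.

\textbf{On estimation limits:} \citet{balanov} characterize the sample complexity of weak-signal latent variable models under identifiability and stability conditions. For CausalRFF, establishing such conditions is the main task.

We borrow several tools. The lower bounds use the hypercube method of \citet{assouad} and the local asymptotic minimax theorem \citep{hajek,vw}. It is classical that critical points create singularities in a pushforward density \citep{agv}. We separate infinitely many such singularities with the quantitative Sard theorem of \citet{yomdin}. Bounding kernel eigenvalues through approximation theory follows \citet{belkin}. Hermite expansions and Gaussian moment denoising are standard for mixtures \citep{wu}.

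\section{The Model}

\subsection{Problem Description}

\textbf{Problem setting \& notations.} Source $s\in\{1,\dots,m\}$ holds $n_s\ge1$ independent copies of $(W,Y,X)\in\{0,1\}\times\R\times\R^{d_x}$, consisting of a treatment, an outcome and proxies. The sources are independent and $n=\sum_sn_s$. The confounder $Z\in\R^d$ is not observed. The feature map is
\[
\phi(z)=B^{-1/2}\big(\cos\omega_1^\top z,\dots,\cos\omega_B^\top z,\sin\omega_1^\top z,\dots,\sin\omega_B^\top z\big)^\top .
\]
Let $\F=\{a^\top\phi:a\in\R^{2B}\}$, with Lebesgue measure on the coefficients. Vector norms are Euclidean, and $\varphi$ is the logistic function.

\textbf{Causal effects of interest.} Let $f_0(Z)$ and $f_1(Z)$ be the mean outcomes under control and treatment in a given source. Its CATE is $\tau(x)=\E[f_1(Z)-f_0(Z)\mid X=x]$, and its ATE is $\E[f_1(Z)-f_0(Z)]$.

\subsection{The Causal Graph and Assumptions}

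The graph has edges $Z\to X$, $Z\to W$, $Z\to Y$ and $W\to Y$. As in the proof of Eq.~\eqref{eq:old}, the frequencies, adaptive factors and variances are known, and $Z$ is a centered isotropic Gaussian. After rescaling the frequencies we take $Z\sim\mathsf N(0,I_d)$. For identification we also assume:
\begin{itemize}
\item[\textbf{(A)}] $B>d$, and the frequencies are drawn independently from a Lebesgue density on $\R^d$.
\end{itemize}
This covers the Gaussian, Laplacian and Mat\'ern kernels. All risks are conditional on the frequencies.

\subsection{The Structural Equations}

Let $D=2B(d_x+3)$. A vector $\vartheta\in\R^D$ has blocks $\vartheta_c\in\R^{2B}$, indexed by $c\in\{w,0,1,x_1,\dots,x_{d_x}\}$. It defines mechanisms $f_c=\vartheta_c^\top\phi$ and the law $P_\vartheta$ of
\[
W\mid Z\sim\mathsf{Bern}(\varphi(f_w(Z))),\qquad Y=f_W(Z)+\sigma_y\epsilon_y,\qquad X_j=f_{x_j}(Z)+\sigma_x\epsilon_j .
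\]
Here $f_W$ means $f_0$ or $f_1$, the noises are independent standard normals, and $\sigma_x,\sigma_y>0$. We write $\I(\vartheta)$ for the Fisher information of $P_\vartheta$.

Let $\Lambda$ be the $m\times m$ matrix with unit diagonal and off-diagonal entries $\lambda^{s,v}\in[0,1]$. The parameter in Eq.~\eqref{eq:old} is $\theta=(\theta^1,\dots,\theta^m)\in\R^{mD}$. Source $s$ has law $P_{\vartheta^s}$, where $\vartheta^s=\sum_v\Lambda_{sv}\theta^v$. We study
\[
\Risk_q(\theta_*,r)=\inf_{\hat\theta}\ \sup_{\|\theta-\theta_*\|\le r}\E_\theta\|\hat\theta-\theta\|^q,\qquad q\in\{1,2\},
\]
where the estimator may use the pooled data.

Some restriction of the parameter is necessary. Let $\check\vartheta$ be the \emph{reflection} of $\vartheta$, obtained by negating all sine coefficients. Since $-Z$ has the law of $Z$, we have $P_{\check\vartheta}=P_\vartheta$. If $\theta$ has only sine coefficients, then $\theta$ and $-\theta$ cannot be distinguished. Hence $\Risk_1(0,r)=r$ for all sample sizes.

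\section{Minimax Theory of CausalRFF}

\subsection{Learning Distributions Involving the Latent Confounder}

\textbf{Minimax lower bound.} Let $\sigma=\min\{\sigma_x,\sigma_y,2\}$. Let $\mu$ be the $B$-th smallest eigenvalue of $\Sigma=\E[\phi(Z)\phi(Z)^\top]$. With $e_s$ the coordinate vectors of $\R^m$, define
\[
T=\sum_{s=1}^m\frac{\|\Lambda^{-1}e_s\|^2}{n_s},
\]
and set $T=\infty$ if $\Lambda$ is singular.

\begin{theorem}[Every parameter and sample size]\label{thm:lower}
For all frequencies, all $\theta_*$ and all $r>0$,
\begin{equation}\label{eq:lower}
\Risk_1(\theta_*,r)\ \ge\ \min\Big\{\frac r4,\ \frac\sigma8\sqrt{\frac{B(d_x+3)\,T}{\mu}}\Big\}.
\end{equation}
Moreover, $\mu\le1/B$ and $T\ge m^2/N_\lambda$.
\end{theorem}

The first term is unavoidable, since the constant estimator $\theta_*$ has risk at most $r$. The second term is at least $8\sigma B^{3/2}\sqrt{mN_\lambda}/\log(2\sqrt m)$ times the right side of Eq.~\eqref{eq:old}. The proof is in Appendix~\ref{app:lower}.

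\textbf{Identification.} An upper bound requires that no direction of the parameter be lost when $Z$ is hidden.

\begin{theorem}[One scalar proxy suffices]\label{thm:id}
Under \textbf{(A)}, for almost every draw of the frequencies there is a null set $\mathcal N\subset\F$ with the following properties.
\begin{itemize}
\item[\textbf{(i)}] Suppose that $f_{x_j}\notin\mathcal N$ for some $j$. Then $\I(\vartheta)\succ0$, and $P_{\vartheta'}=P_\vartheta$ implies $\vartheta'\in\{\vartheta,\check\vartheta\}$.
\item[\textbf{(ii)}] Suppose that $f_0,f_1\notin\mathcal N$. Then $\I(\vartheta)\succ0$, even if the proxies are pure noise or absent.
\end{itemize}
\end{theorem}

In part (i), all other mechanisms and the competitor $\vartheta'$ are arbitrary. The idea is that each local maximum of $f=f_{x_j}$ leaves a singularity in the law of $f(Z)$. For generic $f$, these singularities can be examined one at a time. Each reveals the other mechanisms at one point of the latent space. This determines them up to directional derivatives of $f$, and the Gaussian prior removes that ambiguity. The proof is in Appendix~\ref{app:id}.

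\textbf{The exact risk.} Consider the following estimator. Source $s$ maximizes its own marginal likelihood over a compact set $K_s$ and sends a maximizer $\hat\vartheta^s$ to the server. The server returns $\hat\theta^v=\sum_s(\Lambda^{-1})_{vs}\hat\vartheta^s$. In all limits below, the model is fixed, $n\to\infty$ and $n_s/n\to\kappa_s>0$.

\begin{theorem}[Matching bounds with the exact constant]\label{thm:exact}
Let $\Lambda$ be invertible and let $\I(\vartheta_*^s)\succ0$ for every $s$. Under \textbf{(A)}, the latter condition almost surely holds for almost every $\theta_*$. For all sufficiently small $r>0$ and $q\in\{1,2\}$,
\begin{equation}\label{eq:exact}
\lim_{n\to\infty} n^{q/2}\,\Risk_q(\theta_*,r)=\max_{\|\theta-\theta_*\|\le r}\E\Big\|\sum_s\kappa_s^{-1/2}(\Lambda^{-1}e_s)\otimes G_s\Big\|^q,
\end{equation}
where the $G_s\sim\mathsf N(0,\I(\vartheta^s)^{-1})$ are independent. In particular,
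\begin{equation}\label{eq:trace}
\Risk_2(\theta_*,r)=(1+o(1))\max_{\|\theta-\theta_*\|\le r}\sum_s\frac{\|\Lambda^{-1}e_s\|^2}{n_s}\,\tr\I(\vartheta^s)^{-1}.
\end{equation}
The estimator above attains these limits when $K_s$ is a small ball around $\vartheta^s_*$. If source $s$ has a proxy mechanism outside $\mathcal N$, then $K_s$ may instead be specified by any strict upper bound on $\|\vartheta_*^s\|$ and the sign of one nonzero sine coefficient.
\end{theorem}

Eq.~\eqref{eq:old} decreases as the adaptive factors grow, which \citet{vo} read as a benefit of transfer. The exact risk behaves differently. Suppose that $\Lambda$ is symmetric and positive definite, as it must be if it is invertible and their adaptive kernel is a valid kernel. Then $\|\Lambda^{-1}e_s\|\ge(\Lambda^{-1})_{ss}\ge1$, with equality throughout for all $s$ only when $\Lambda=I_m$. For fixed source distributions, nonzero adaptive factors therefore strictly increase the sum in Eq.~\eqref{eq:trace}. This does not exclude gains from shrinkage in small samples. The proof is in Appendix~\ref{app:exact}.

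\subsection{The Cost of Random Fourier Features}

We next determine the size of the constant for the Gaussian kernel, which \citet{vo} use in their experiments. Let $A\in\R^{d_x\times2B}$ have rows $\vartheta_{x_j}^\top$. Call $\vartheta$ \emph{$H$-conditioned} if $d_x\ge2B$, all $2B$ singular values of $A$ lie in $[B^{-H},B^H]$, and $\|\vartheta_w\|,\|\vartheta_0\|,\|\vartheta_1\|\le H$.

\begin{theorem}[Sharp exponent in the number of features]\label{thm:B}
Let the $\omega_b$ be independent $\mathsf N(0,\ell^{-2}I_d)$ vectors, and put $L=B^{1/d}\log B$. There are $c,C,B_0>0$, depending only on $d,\ell,\sigma_x,\sigma_y,H$, such that for $B\ge B_0$ the following hold with probability at least $1-C/B$.
\begin{itemize}
\item[\textbf{(i)}] For all $m,d_x,\Lambda,\theta_*,r$ and all sample sizes,
\[
\Risk_1(\theta_*,r)\ge\min\big\{r/4,\ e^{cL}\sqrt{(d_x+3)T}\big\}.
\]
\item[\textbf{(ii)}] Every $H$-conditioned $\vartheta$ satisfies $\I(\vartheta)\succeq e^{-CL}I_D$. If $\Lambda$ is invertible and every $\vartheta_*^s$ is $H$-conditioned, then for each sufficiently small $r>0$ and all sufficiently large $n$,
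\[
e^{cL}\sqrt{(d_x+3)T}\ \le\ \Risk_1(\theta_*,r)\ \le\ e^{CL}\sqrt{(d_x+3)T}.
\]
\end{itemize}
\end{theorem}

The two sides have the same dependence on $m$, $d_x$, the sample sizes and the adaptive factors. Part (i) shows that, in fixed latent dimension, polynomially many records in $B$ never suffice to learn the coefficients. The next result shows that part (ii) needs some condition on the number of proxies: its information bound fails when $d_x+1<d$.

\begin{proposition}[Few proxies]\label{prop}
There are $c,B_0>0$, depending only on $d_x,\sigma_x,\sigma_y,H$, such that for $B\ge B_0$, all frequencies and all $\|\vartheta\|\le H$,
\[
\lambda_{\min}(\I(\vartheta))\le\exp\big(-cB^{1/(d_x+1)}\log B\big).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:B} and~\ref{app:few}.

\subsection{Computing Causal Effects}

The causal effects are invariant under reflection, so Theorem~\ref{thm:id}(i) identifies them without a sign convention.

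\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:exact}. Let $\tau(\vartheta)$ be the ATE, or the CATE at a fixed $x$. Let $V_s$ be the value of $\nabla\tau^\top\I^{-1}\nabla\tau$ at $\vartheta_*^s$. Under $\theta_*$,
\[
\sqrt{n_s}\,\big(\tau(\hat\vartheta^s)-\tau(\vartheta_*^s)\big)\Rightarrow\mathsf N(0,V_s).
\]
For every $r>0$, every estimator $\hat\tau$ based on all the sources satisfies
\[
\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_*\|\le r}n_s\,\E_\theta\big(\hat\tau-\tau(\vartheta^s)\big)^2\ge V_s .
\]
\end{corollary}

Thus, when $\Lambda$ is invertible, each source reaches the efficiency bound for its own effects with its own data.

\section{Conclusion}

We have determined the local minimax risk of the full CausalRFF model at almost every parameter, and shown that one generic scalar proxy identifies its causal effects. Our upper bounds are asymptotic and assume a correctly specified model. They concern the marginal likelihood rather than its variational approximation, and we do not bound the cost of maximizing it. The exact order in $B$ with fewer than $2B$ proxies remains open, as does global identification without proxies.

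\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Revealing $Z$ can only increase Kullback--Leibler divergence. Two Bernoulli laws whose logits differ by $t$ have divergence at most $t^2/8$. Together with the formula for Gaussian shifts, this gives
\[
D_{\rm KL}(P_\vartheta\|P_{\vartheta+\Delta})\le\frac1{2\sigma^2}\sum_c\Delta_c^\top\Sigma\Delta_c .
\]
Put $p=B(d_x+3)$. The $B$ lowest eigenvectors of $\Sigma$, placed in each block, give orthonormal vectors $v_1,\dots,v_p\in\R^D$ on which the sum is at most $\mu$. Let $g_i$ be orthonormal eigenvectors of $\Lambda^\top\mathrm{diag}(n_s)\Lambda$, with eigenvalues $\nu_i$. Then $T=\sum_i1/\nu_i$, with $1/0=\infty$. We can therefore choose $\delta_i\ge0$ with
\[
4\mu\nu_i\delta_i^2\le\sigma^2,\qquad S:=p\sum_i\delta_i^2=\min\{r^2,\ \sigma^2pT/(4\mu)\}.
\]

Put the uniform prior on the points $\theta_*+\sum_{i,l}\pm\delta_i\,g_i\otimes v_l$, which lie in the ball of radius $r$. Flipping one sign gives divergence at most $2\mu\nu_i\delta_i^2/\sigma^2\le1/2$ for the entire sample. By Pinsker's inequality, the total variation distance is at most $1/2$. So every estimate of a given sign errs with probability at least $1/4$.

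Estimate the signs by those of the coordinates of $\hat\theta-\theta_*$. Let $S'\le S$ be the sum of $\delta_i^2$ over the pairs $(i,l)$ with a wrong sign. Then $\|\hat\theta-\theta\|\ge\sqrt{S'}\ge S'/\sqrt S$ and $\E S'\ge S/4$. This proves Eq.~\eqref{eq:lower}.

Finally, $\tr\Sigma=1$ gives $\mu\le1/B$. Since $\sum_i\nu_i=\sum_sn_s\sum_v\Lambda_{sv}^2\le N_\lambda$, Cauchy--Schwarz gives $T\ge m^2/N_\lambda$.\qed

\section{Identification: Proof of Theorem~\ref{thm:id}}\label{app:id}

\subsection{Preliminaries}

\textbf{Regularity.} Let $p_\vartheta(o)$ be the density of one observation. It is a mixture over $Z$ of products of Bernoulli and Gaussian densities, and $\|\phi\|=1$. Differentiating inside the mixture gives, locally uniformly in $\vartheta$ and for $|\alpha|\ge1$,
\begin{equation}\label{eq:reg}
|\partial_\vartheta^\alpha p_\vartheta(o)|/p_\vartheta(o)+|\partial_\vartheta^\alpha\log p_\vartheta(o)|\le C_\alpha(1+\|o\|)^{|\alpha|}.
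\end{equation}
Also $|\log p_\vartheta(o)|\le C(1+\|o\|)^2$, and $p_\vartheta$ has locally uniform Gaussian tails. Hence the model is differentiable in quadratic mean, $\I$ is continuous, and we may differentiate under expectations. For any fixed statistic $S$ of polynomial growth, Cauchy--Schwarz gives
\begin{equation}\label{eq:info}
|\partial_\Delta\E_\vartheta S|\le\big(\Delta^\top\I(\vartheta)\Delta\big)^{1/2}\,\|S\|_{L^2(P_\vartheta)},
\end{equation}
where $\partial_\Delta$ is the derivative in direction $\Delta$. We write $v_c=\Delta_c^\top\phi$ and $\varpi=\varphi(f_w)$. Inside expectations, functions on $\R^d$ are evaluated at $Z$.

\textbf{The frequencies.} Under \textbf{(A)}, the following hold almost surely.
\begin{itemize}
\item[(F1)] Any $d$ frequencies are linearly independent, and no nontrivial integer combination of the frequencies vanishes.
\item[(F2)] Writing $\omega_{d+1}=\sum_{b\le d}\beta_b\omega_b$, there is $c>0$ such that $\mathrm{dist}(\beta^\top k,\mathbb Z)\ge c\|k\|^{-d-1}$ for all nonzero $k\in\mathbb Z^d$.
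\item[(F3)] The numbers $q_{bc}=e^{-\omega_b^\top\omega_c/2}$, $b\le c$, are algebraically independent over $\mathbb Q$.
\end{itemize}
Property (F1) is immediate. Property (F2) follows from Borel--Cantelli, since $\beta$ has a density. For (F3), a nonzero polynomial in the $q_{bc}$ is a nontrivial combination of exponentials of distinct quadratic forms in $(\omega_1,\dots,\omega_B)$. It is not identically zero on a ray where these forms differ. Being analytic, it has a null zero set, and there are countably many rational polynomials.

We fix frequencies satisfying (F1)--(F3). A \emph{peak} of $f$ is a critical point with negative definite Hessian.

\subsection{Isolating one peak}

We use the following case of the quantitative Sard theorem \citep{yomdin,yc}. Let $G$ be a real function on a ball in $\R^d$ with $C^k$ norm at most one. For $\eps,\eta\in(0,1]$, the set $G(\{\|\nabla G\|\le\eps\})$ is covered by $C(\eta^{-d/k}+\eps\eta^{-1-(d-1)/k})$ intervals of length $\eta$. Here $C$ depends only on $d$, $k$ and the radius. Taking $k=d+1$ gives a cover by $C/\eps$ intervals of length $\eps^{1+1/d}$.

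\begin{lemma}\label{lem:sep}
Almost every $f\in\F$ has the following property. For every critical point $z_0$ and every $\delta>0$ there are $c,N>0$ such that
\begin{equation}\label{eq:sep}
|f(z)-f(z_0)|+\|\nabla f(z)\|\ge c(1+\|z\|)^{-N}\qquad\text{whenever }\|z-z_0\|\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{(I) Reduction to a line.} The space $\F_0=\{g\in\F:\nabla g(0)=0\}$ has dimension $2B-d$. The map $(z_0,g)\mapsto g(\cdot-z_0)$ from $\R^d\times\F_0$ to $\F$ is a smooth map between spaces of equal dimension, so it sends null sets to null sets. It therefore suffices to treat $z_0=0$ and almost every $f\in\F_0$. We may also fix a rational $\delta>0$.

The set of $f$ for which Eq.~\eqref{eq:sep} fails is Borel. By Fubini's theorem, it suffices to fix $g\in\F_0$ and treat
\[
f_t(z)=g(z)+t\sum_b\cos\omega_b^\top z
\]
for almost every $t\in\R$. With $Q(z)=\sum_b(1-\cos\omega_b^\top z)$, we have $f_t-f_t(0)=g-g(0)-tQ$.

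\textbf{(II) A lower bound on $Q$.} Write $\omega_b^\top z=2\pi k_b+\eta_b$ with $k_b\in\mathbb Z$ and $|\eta_b|\le\pi$. Then $|\eta_b|\le C\sqrt{Q(z)}$. Let $k=(k_1,\dots,k_d)$. If $k=0$, then $\|z\|\le C\sqrt{Q(z)}$ by (F1). Otherwise $\mathrm{dist}(\beta^\top k,\mathbb Z)\le C\sqrt{Q(z)}$ and $\|k\|\le C(1+\|z\|)$. By (F2), in both cases,
\[
Q(z)\ge c_\delta(1+\|z\|)^{-2d-2}\qquad\text{for }\|z\|\ge\delta/2 .
\]

\textbf{(III) Removing near-critical values.} Let $G=(g-g(0))/Q$. Cover $\{\|z\|\ge\delta\}$ by closed balls $O_1,O_2,\dots\subset\{\|z\|\ge\delta/2\}$ of radius $\delta/4$, centered on a grid. Order them so that $1+\|z\|\asymp l^{1/d}$ on $O_l$. By (II), $\|G\|_{C^{d+1}(O_l)}\le Cl^{a}$ for some $a,C\ge1$. Apply the Sard bound to $G/(Cl^a)$. It shows that the set
\[
\{t:\ |G(z)-t|+\|\nabla G(z)\|\le\eps^2\text{ for some }z\in O_l\}
\]
has measure at most $C'l^a\eps^{1/d}$. With $\eps=l^{-d(a+2)}$, these measures are summable. So almost every $t$ belongs to only finitely many of the sets.

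By the ordinary Sard theorem, almost every $t$ is also a regular value of $G$. For such $t$, the function $|G-t|+\|\nabla G\|$ has a positive minimum on each of the finitely many exceptional balls. It is therefore bounded below by an inverse polynomial on $\{\|z\|\ge\delta\}$. Since $G-t=(f_t-f_t(0))/Q$,
\[
|G-t|+\|\nabla G\|\le CQ^{-2}\big(|f_t-f_t(0)|+\|\nabla f_t\|\big),
\]
and (II) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:peak}
Let $f$ have the property in Lemma~\ref{lem:sep}. Let $h_0,h_1$ be smooth, with derivatives of every order of at most polynomial growth. If $\E[h_1\psi'(f)+h_0\psi(f)]=0$ for all $\psi\in C_c^\infty(\R)$, then $h_1$ vanishes at every peak of $f$.
\end{lemma}

\begin{proof}
Let $z_0$ be a peak and $y_0=f(z_0)$. We claim that for every such $h$ and every $\Psi\in C_c^\infty(-1,1)$,
\begin{equation}\label{eq:local}
\lim_{\eps\downarrow0}\eps^{-d/2}\,\E\Big[h\,\Psi^{(d)}\Big(\frac{y_0-f}{\eps}\Big)\Big]=C_0\,h(z_0)\int_0^\infty\Psi^{(d)}(s)s^{d/2-1}\,ds,
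\end{equation}
where $C_0>0$ depends only on $f$ and $z_0$.

Choose $\delta$ so that $y_0-f(z)\asymp\|z-z_0\|^2$ for $\|z-z_0\|\le2\delta$. Put $R=\log(1/\eps)$. Use smooth cutoffs, with derivatives bounded uniformly in $\eps$, to split the integral into three parts supported in
\[
\{\|z-z_0\|\le2\delta\},\qquad\{\|z\|\ge R\},\qquad\{\|z-z_0\|\ge\delta,\ \|z\|\le2R\}.
\]
In the first part substitute $z=z_0+\sqrt\eps\,\zeta$. The integrand is supported on a fixed bounded set of $\zeta$, so dominated convergence and polar coordinates give the right side of Eq.~\eqref{eq:local}. The second part is $O(e^{-R^2/4})=o(\eps^{d/2})$.

In the third part, only points with $|f-y_0|\le\eps$ contribute. At these points Eq.~\eqref{eq:sep} gives $\|\nabla f\|\ge c'R^{-N}$ for small $\eps$. We use the identity
\[
\Psi^{(j)}\Big(\frac{y_0-f}\eps\Big)=-\eps\,\frac{\nabla f^\top}{\|\nabla f\|^2}\,\nabla\Big[\Psi^{(j-1)}\Big(\frac{y_0-f}\eps\Big)\Big]
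\]
and integrate by parts $d$ times. All derivatives of $f$ are bounded, so this part is $O(\eps^dR^C)=o(\eps^{d/2})$. This proves Eq.~\eqref{eq:local}.

Now take $\psi(y)=\eps\Psi^{(d)}((y_0-y)/\eps)$ in the hypothesis. Apply Eq.~\eqref{eq:local} to $(h_0,\Psi)$ and to $(h_1,\Psi')$. The $h_0$ term has an extra factor $\eps$, so
\[
h_1(z_0)\int_0^\infty\Psi^{(d+1)}(s)s^{d/2-1}\,ds=0 .
\]
The function $s^{d/2-1}\mathbf 1_{s>0}$ is not a polynomial on $(-1,1)$. Its distributional derivative of order $d+1$ is therefore nonzero, and some $\Psi$ makes the integral nonzero.
\end{proof}

\subsection{Recovering a mechanism from the peaks}

\begin{lemma}\label{lem:span}
For almost every $f\in\F$:
\textbf{(a)} no nonzero linear function is bounded on the peaks of $f$;
\textbf{(b)} every $v\in\F$ that vanishes at all peaks equals $\xi^\top\nabla f$ for some $\xi\in\R^d$.
\end{lemma}

\begin{proof}
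Write $f(z)=\sum_br_b\cos u_b(z)$, where $u_b(z)=\omega_b^\top z-\gamma_b$. For almost every $f$, all $r_b$ are positive. Let
\[
V=\Big\{s\in\R^B:\sum_br_bs_b\omega_b=0\Big\}.
\]
Take $s\in V\cap(-1,1)^B$ and put $u_b^*=\arcsin s_b$. The function $\zeta\mapsto\sum_br_b\cos(u_b^*+\omega_b^\top\zeta)$ has a peak at $0$.

By (F1) and Kronecker's theorem, $u(\R^d)$ is dense in the torus $(\R/2\pi\mathbb Z)^B$. For each $\eps>0$, the image of a large enough ball is $\eps$-dense, and so is the image of any translate of that ball. Given $\xi\neq0$, we can thus find $z_k$ with $u(z_k)\to u^*$ and $\xi^\top z_k\to\infty$. By the implicit function theorem, $f$ has peaks at $z_k+o(1)$. This proves (a).

For (b), write $v=\sum_b(a_b\cos u_b+c_b\sin u_b)$. Passing to the limit along these peaks gives
\[
\sum_ba_b\sqrt{1-s_b^2}+\sum_bc_bs_b=0\qquad\text{on }V\cap(-1,1)^B .
\]
Replacing $s$ by $-s$ shows that both sums vanish. The second gives $c\in V^\perp$, that is, $c_b=-r_b\xi^\top\omega_b$ for some $\xi$. It remains to show that $a=0$.

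Since $B>d$, (F1) shows that each frequency lies in the span of the others. Hence there is a relation $\sum_bt_b\omega_b=0$ with all $t_b\ne0$. Fix one. For almost every $f$, the numbers $(t_b/r_b)^2$ are distinct. Substitute $s_b=\eps t_b/r_b$ in the first sum and expand in $\eps$. No Taylor coefficient of $\sqrt{1-x}$ vanishes, so $\sum_ba_b(t_b/r_b)^{2k}=0$ for all $k\ge0$. This Vandermonde system forces $a=0$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f$ satisfy Lemmas~\ref{lem:sep} and~\ref{lem:span}. Let $\rho,h$ be bounded smooth real functions with bounded derivatives of every order, and let $\inf\rho>0$. If $v\in\F$ and
\[
\E[(it\rho v+h)e^{itf}]=0\qquad\text{for all }t\in\R,
\]
then $v=0$. In particular, if $\E[\rho ve^{itf}]=0$ for all $t$, then $v=0$.
\end{lemma}

\begin{proof}
Fourier inversion gives $\E[\rho v\psi'(f)+h\psi(f)]=0$ for all $\psi\in C_c^\infty(\R)$. By Lemmas~\ref{lem:peak} and~\ref{lem:span}(b), $v=\xi^\top\nabla f$ for some $\xi$. Then $v\psi'(f)=\xi^\top\nabla(\psi\circ f)$, and Gaussian integration by parts gives
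\[
\E[\tilde h\,\psi(f)]=0\quad\text{for all }\psi,\qquad\text{where }\tilde h(z)=h(z)+\rho(z)\,\xi^\top z-\xi^\top\nabla\rho(z).
\]
Apply Lemma~\ref{lem:peak} again, with $h_1=\tilde h$ and $h_0=0$. At every peak we get $\xi^\top z=(\xi^\top\nabla\rho-h)/\rho$, which is bounded. Lemma~\ref{lem:span}(a) gives $\xi=0$.
\end{proof}

\subsection{Recovering the proxy mechanism}

Let $J=\{\pm1,\dots,\pm B\}$ and $\omega_{-b}=-\omega_b$.

\begin{lemma}\label{lem:law}
For almost every $f\in\F$, the only $g\in\F$ for which $g(Z)$ has the law of $f(Z)$ are $f$ and $f(-\,\cdot)$.
\end{lemma}

\begin{proof}
Write $f=\sum_{j\in J}a_je^{i\omega_j^\top z}$, and let $a_j'$ be the corresponding coefficients of $g$. By (F3), for almost every $f$ the numbers $q_{bc}$ and $a_j$ are jointly algebraically independent. We have
\[
\E f^k=\sum_{j_1,\dots,j_k}a_{j_1}\cdots a_{j_k}\,e^{-\|\omega_{j_1}+\dots+\omega_{j_k}\|^2/2},
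\]
and each exponential is a Laurent monomial in the $q_{bc}$.

\textbf{(I) Passing to real exponentials.} Choose $t_1\in(1,1.01)$, $t_2,\dots,t_B\in(0,0.01)$ and $\alpha_j\in(1,1.01)$ so that the numbers $e^{t_bt_c/2}$ ($b\le c$) and $\alpha_j$ ($j\in J$) are jointly algebraically independent. Almost every choice works, by the argument for (F3).

The assignment $q_{bc}\mapsto e^{t_bt_c/2}$, $a_j\mapsto\alpha_j$ extends to a field embedding $\iota:\mathbb Q(q,a,a')\to\mathbb C$. This is because $\mathbb C$ is algebraically closed and has infinite transcendence degree. Put $\alpha'_j=\iota(a_j')$, $t_{-b}=-t_b$ and $F_\alpha(x)=\sum_j\alpha_je^{t_jx}$. Applying $\iota$ to the identities $\E f^k=\E g^k$ gives
\begin{equation}\label{eq:mom}
\E F_\alpha(G)^k=\E F_{\alpha'}(G)^k\quad\text{for all }k,\qquad G\sim\mathsf N(0,1).
\end{equation}

\textbf{(II) Large moments.} Put $\beta_j=e^{-t_1(t_1-t_j)}$. For any $\alpha\in\mathbb C^J$ and $M\ge\max\{1,|\alpha_1|,|\alpha_{-1}|\}$, we claim that as $k\to\infty$,
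\begin{equation}\label{eq:exp}
e^{-k^2t_1^2/2}\,\E F_\alpha(G)^k=\sum_{s=\pm1}\Big(\alpha_s^k+k\alpha_s^{k-1}\sum_{|j|\ge2}\alpha_{sj}\,e^{(t_1-t_j)^2/2}\beta_j^k\Big)+O(M^ke^{-3k/2}).
\end{equation}
Let $\eta(x)=\sum_{j\ne1}\alpha_je^{-(t_1-t_j)x}$, which is bounded on $x\ge0$. By a Gaussian shift, the event $G\ge0$ contributes
\[
\E\big[(\alpha_1+\eta(G+kt_1))^k\,\mathbf 1_{G\ge-kt_1}\big]
\]
to the left side. The part with $|G|>k/10$ is $O(C^ke^{-k^2/200})$. On $|G|\le k/10$ we have $|\eta(G+kt_1)|\le Ce^{-0.89k}$, so
\[
(\alpha_1+\eta)^k=\alpha_1^k+k\alpha_1^{k-1}\eta+O(k^2M^ke^{-1.78k}).
\]
Extending the integrals of the first two terms to all $G$ costs $O(e^{-ck^2})$. Finally, $\E\eta(G+kt_1)=\sum_{j\ne1}\alpha_je^{(t_1-t_j)^2/2}\beta_j^k$, and the term $j=-1$ is $O(e^{-2k})$. The event $G<0$ is symmetric. This proves Eq.~\eqref{eq:exp}.

\textbf{(III) Comparing coefficients.} Suppose a finite sum $\sum_\zeta p_\zeta(k)\zeta^k$, with polynomials $p_\zeta$, is $O(\varrho^k)$. Then $p_\zeta=0$ whenever $|\zeta|>\varrho$, as one sees from the poles of its generating function.

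Apply this to Eqs.~\eqref{eq:mom} and~\eqref{eq:exp}, with $M$ the largest of $|\alpha_{\pm1}|$ and $|\alpha'_{\pm1}|$. The constant terms of the polynomials show that the multisets $\{\alpha_1,\alpha_{-1}\}$ and $\{\alpha'_1,\alpha'_{-1}\}$ agree outside the disc of radius $Me^{-3/2}$. An element of modulus $M$ thus belongs to both, so $M<1.01$. Both $\alpha_1$ and $\alpha_{-1}$ then lie outside the disc, and the multisets are equal.

After reflecting $g$ if necessary, $\alpha'_{\pm1}=\alpha_{\pm1}$. The numbers $\alpha_s\beta_j$, for $s=\pm1$ and $|j|\ge2$, are distinct by algebraic independence. They exceed $e^{-1.04}>Me^{-3/2}$. The linear terms of the polynomials now give $\alpha'_j=\alpha_j$ for all $j$. Since $\iota$ is injective, $a'=a$.
\end{proof}

\subsection{Combining the results}

Let $\mathcal N$ be the union of the exceptional sets in Lemmas~\ref{lem:sep}, \ref{lem:span} and~\ref{lem:law}.

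\textbf{Part (i).} Put $f=f_{x_j}$. Conditional independence gives
\begin{equation}\label{eq:cf}
\E_\vartheta[Se^{itX_j}]=e^{-\sigma_x^2t^2/2}\,\E[m_Se^{itf}].
\end{equation}
Here $S$ ranges over $1$, $W$, $WY$, $(1-W)Y$ and $X_l$ ($l\neq j$). The function $m_S$ is respectively $1$, $\varpi$, $\varpi f_1$, $(1-\varpi)f_0$ and $f_{x_l}$.

Suppose that $P_{\vartheta'}=P_\vartheta$, and let $g_c$ be the mechanisms of $\vartheta'$. By the case $S=1$ and Lemma~\ref{lem:law}, we may reflect $\vartheta'$ so that $g_{x_j}=f$. Next,
\[
\varphi(f_w)-\varphi(g_w)=\rho\,(f_w-g_w),\qquad\rho=\int_0^1\varphi'\big(g_w+u(f_w-g_w)\big)\,du .
\]
This $\rho$ meets the conditions of Lemma~\ref{lem:key}, so the case $S=W$ gives $g_w=f_w$. The remaining choices of $S$, with $\rho=\varpi$, $1-\varpi$ and $1$, give $\vartheta'=\vartheta$.

Now suppose that $\Delta^\top\I(\vartheta)\Delta=0$. By Eq.~\eqref{eq:info}, the derivative of Eq.~\eqref{eq:cf} in direction $\Delta$ vanishes. For $S=1$ this reads $\E[itv_{x_j}e^{itf}]=0$, so $v_{x_j}=0$ by Lemma~\ref{lem:key}. For $S=W$ it then reads $\E[\varphi'(f_w)v_we^{itf}]=0$, so $v_w=0$. The remaining choices of $S$ give $\Delta=0$.

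\textbf{Part (ii).} Suppose again that $\Delta^\top\I(\vartheta)\Delta=0$. Differentiating $\E_\vartheta[We^{itY}]$ gives
\[
\E\big[(it\varpi v_1+\varphi'(f_w)v_w)e^{itf_1}\big]=0\qquad\text{for all }t .
\]
Lemma~\ref{lem:key} gives $v_1=0$, and a second application gives $v_w=0$. Differentiating $\E_\vartheta[WX_le^{itY}]$ now gives $v_{x_l}=0$. Differentiating $\E_\vartheta[(1-W)e^{itY}]$ gives $v_0=0$, because $f_0\notin\mathcal N$.\qed

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor}}\label{app:exact}

The map $\theta\mapsto(\vartheta^s)_s$ is a linear isomorphism. Theorem~\ref{thm:id} therefore shows that the hypothesis holds for almost every $\theta_*$. What remains is classical likelihood theory, which we spell out to obtain uniform convergence of the risk.

\textbf{(I) The lower bound.} The local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw} has the following consequence. Suppose an experiment is locally asymptotically normal at $\theta$, with rate $\sqrt n$ and information $\mathcal J\succ0$, and let $\chi$ be a differentiable target. For every neighborhood $O$ of $\theta$ and every estimator sequence,
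\[
\liminf_n\ \sup_{\theta'\in O}n^{q/2}\,\E_{\theta'}\|\hat\chi-\chi(\theta')\|^q\ge\E\|\chi'(\theta)G\|^q,\qquad G\sim\mathsf N(0,\mathcal J^{-1}).
\]

By differentiability in quadratic mean, our experiment is locally asymptotically normal. In the coordinates $(\vartheta^s)_s$, its information is block diagonal with blocks $\kappa_s\I(\vartheta^s)$. For small $r$, this matrix is positive definite throughout the ball. Apply the theorem at every interior point and use continuity. This gives the lower bound in Eq.~\eqref{eq:exact}.

\textbf{(II) The upper bound.} Consider one source and drop its index. Put $\ell_\vartheta(t)=\E_\vartheta\log p_t$, and let $\hat\ell$ be the average log-likelihood. Both choices of $K$ contain a neighborhood of $\vartheta_*$ and no other parameter with law $P_{\vartheta_*}$. For a small ball, this follows from $\nabla^2\ell_{\vartheta_*}(\vartheta_*)=-\I(\vartheta_*)\prec0$. For a closed half-ball specified by a norm bound and a sign, it follows from Theorem~\ref{thm:id}(i).

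By continuity and compactness, there are $a>0$ and open balls $O'\subset O\subset K$ centered at $\vartheta_*$ such that, for all $\vartheta\in O'$,
\[
-\nabla^2\ell_\vartheta\succeq2aI_D\ \text{ on }O,\qquad\ell_\vartheta\le\ell_\vartheta(\vartheta)-3a\ \text{ on }K\setminus O .
\]
Let $\eta_n$ be the $C^2$ norm of $\hat\ell-\ell_\vartheta$ on a ball containing $K$. For even $k>D$, Sobolev embedding bounds $\eta_n^k$ by a constant times the sum of the integrals of $|\partial^\alpha(\hat\ell-\ell_\vartheta)|^k$ over $|\alpha|\le3$. These derivatives are centered sample means. By Eq.~\eqref{eq:reg} and the moment bound for sums of independent variables,
\[
\sup_{\vartheta\in O'}\E_\vartheta\,\eta_n^k=O(n^{-k/2}).
\]

On the event $\eta_n\le a$, the maximizer lies in $O$, where $\hat\ell$ is $a$-strongly concave. Hence $\|\hat\vartheta-\vartheta\|\le\|\nabla\hat\ell(\vartheta)\|/a\le\eta_n/a$. Expanding the equation $\nabla\hat\ell(\hat\vartheta)=0$ gives
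\begin{equation}\label{eq:lin}
\hat\vartheta-\vartheta=\I(\vartheta)^{-1}\nabla\hat\ell(\vartheta)+O(\eta_n^2).
\end{equation}
On the complementary event, the remainder is $O(1+\eta_n)=O(\eta_n^2)$. So Eq.~\eqref{eq:lin} always holds, with a constant uniform over $O'$.

Take $r$ so small that every $\vartheta^s$ stays in the corresponding $O'$. Along any convergent sequence of parameters in the ball, Eq.~\eqref{eq:lin} and Lyapunov's central limit theorem show that $\sqrt n(\hat\theta-\theta)$ converges in law to the Gaussian vector in Eq.~\eqref{eq:exact}. Its fourth moments are bounded, so the risks converge too. By compactness the convergence is uniform, which proves Eq.~\eqref{eq:exact}. Independence of the $G_s$ gives Eq.~\eqref{eq:trace}.

\textbf{(III) The causal effects.} The ATE is linear in $\vartheta$. The CATE equals $\E[(f_1-f_0)\,p_\vartheta(x\mid Z)]/\E[p_\vartheta(x\mid Z)]$, which is smooth in $\vartheta$. Corollary~\ref{cor} follows from Eq.~\eqref{eq:lin}, the delta method, and (I) with $\chi=\tau(\vartheta^s)$.\qed

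\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

Gaussian tail and density bounds show that, with probability at least $1-C/B$,
\begin{equation}\label{eq:event}
B^{-3}\le\|\omega_b\|\le C\sqrt{\log B},\qquad\|\omega_b\pm\omega_c\|\ge B^{-3}\qquad\text{for all }b\ne c .
\end{equation}
We write $x\lesssim y$ for $x\le e^{CL}y$, where $C$ depends only on $d,\ell,\sigma_x,\sigma_y,H$.

\subsection{Proof of part (i)}

Let $k$ be the largest integer with $\binom{k-1+d}{d}\le B$, so that $k\asymp B^{1/d}$. Consider the vectors $a$ for which all derivatives of $a^\top\phi$ of order below $k$ vanish at $0$. They form a subspace of dimension at least $B$. For a unit vector in this subspace, Taylor's theorem gives
\[
\E(a^\top\phi)^2\le\frac1{B\,k!^2}\sum_b\E(\omega_b^\top Z)^{2k}\le\frac{(C\log B)^k}{k!}\le e^{-c'L}
\]
for large $B$. Thus $\mu\le e^{-c'L}$, and Theorem~\ref{thm:lower} applies.\qed

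\subsection{Proof of part (ii)}

Define the frequency sets
\[
\Xi_0=\{\pm\omega_c:1\le c\le B\},\qquad\Xi_b=\{0,\pm2\omega_b\}\cup\{\pm\omega_c\pm\omega_b:c\ne b\}\quad(1\le b\le B).
\]
Each has at most $4B$ elements. Treating them separately, instead of using all of the roughly $B^2$ sums at once, is what gives the exponent $B^{1/d}$.

\begin{lemma}\label{lem:gram}
With probability at least $1-C/B$, for every $0\le b\le B$ and every $g(z)=\sum_{\xi\in\Xi_b}a_\xi e^{i\xi^\top z}$, we have $\|a\|\lesssim(\E|g|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $k\asymp B^{1/d}$ be the least integer with $\binom{k+d}d>4B$, and let $K=[-B,B]^d$. Fix $b$ and an element $\xi\in\Xi_b$ that involves $\omega_c$ for some $c\ne b$. Condition on all frequencies except $\omega_c$. Choose a real polynomial $P_0$ of degree at most $k$, with $\sup_K|P_0|=1$, that vanishes at all elements of $\Xi_b$ not involving $\omega_c$.

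The inequality of \citet{bg} states that
\[
\sup_K|P|\le(4d|K|/|E|)^k\sup_E|P|
\]
for polynomials $P$ of degree at most $k$ and measurable $E\subset K$ of positive volume $|E|$. Hence $\{x\in K:|P_0(x)|\le B^{-(d+3)k}\}$ has volume at most $CB^{-3}$. The conditional density of $\xi$ is bounded, so $\xi$ falls in this set with probability at most $CB^{-3}$. Take a union bound over the $O(B^2)$ pairs $(b,\xi)$ and intersect with the event~\eqref{eq:event}, on which $\xi\in K$. We obtain $|P_0(\xi)|\ge e^{-CL}$ for all pairs.

At most three other elements $\xi'\in\Xi_b$ involve $\omega_c$. Multiply $P_0(x)$ by $(\xi-\xi')^\top(x-\xi')$ for each of them. The resulting polynomial $P=\sum_\alpha p_\alpha x^\alpha$ vanishes on $\Xi_b\setminus\{\xi\}$, and $|P(\xi)|\ge e^{-CL}$ by Eq.~\eqref{eq:event}. Markov's polynomial inequality gives $|\partial^\alpha P_0(0)|\le k^{2|\alpha|}$, so $|p_\alpha|\lesssim1$.

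The Hermite polynomials satisfy $\E[\mathrm{He}_\alpha(Z)e^{ix^\top Z}]=(ix)^\alpha e^{-\|x\|^2/2}$. Therefore $h=\sum_\alpha(-i)^{|\alpha|}p_\alpha\mathrm{He}_\alpha$ obeys
\[
\E[hg]=a_\xi P(\xi)e^{-\|\xi\|^2/2},\qquad\E|h|^2=\sum_\alpha p_\alpha^2\,\alpha!\lesssim1 .
\]
Cauchy--Schwarz gives $|a_\xi|\lesssim(\E|g|^2)^{1/2}$.

For $b\ge1$, subtract all these terms from $g$. The remainder has frequencies $0,\pm2\omega_b$ and $L^2$ norm $\lesssim(\E|g|^2)^{1/2}$. The same argument, with $P_0=1$ and two linear factors, bounds its coefficients.
\end{proof}

Let $\vartheta$ be $H$-conditioned. Fix a direction $\Delta=(\Delta_w,\Delta_0,\Delta_1,\dot A)$ and put $\eps^2=\Delta^\top\I(\vartheta)\Delta$. We must show that $\|\Delta\|\lesssim\eps$.

Let $A^+$ be the pseudoinverse of $A$. Write $\dot A=AM+A_\perp$, where $M=A^+\dot A$ and $A^\top A_\perp=0$. Consider the fixed statistic $U=A^+X$. Under $P_{\vartheta+t\Delta}$,
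\[
U=(I_{2B}+tM)\phi(Z)+\zeta,
\]
where $\zeta$ is centered Gaussian and independent of $(Z,W,Y)$. Its covariance does not depend on $t$ and is at most $\sigma_x^2B^{2H}I_{2B}$.

\textbf{(I) The matrix $M$.} Let $\psi$ be a polynomial of degree at most four, and let $|\psi|$ be its largest coefficient in modulus. Put $\psi^\sharp(u)=\E\psi(u+i\zeta)$. Then $\E\psi^\sharp(a+\zeta)=\psi(a)$ for every $a$, and $\|\psi^\sharp(U)\|_{L^2}\le B^C|\psi|$. Eq.~\eqref{eq:info} gives
\begin{equation}\label{eq:test}
\big|\E[\nabla\psi(\phi)^\top M\phi]\big|\lesssim\eps\,|\psi| .
\end{equation}
Use the complex coordinates $u_{\pm b}=\sqrt B(a_b\pm ia_{B+b})$ for $a\in\R^{2B}$. At $a=\phi(Z)$ we have $u_j=e^{i\omega_j^\top Z}$. In these coordinates $M$ has entries $M_{jl}$, with $M_{-j,-l}=\overline{M_{jl}}$ and the same Frobenius norm. Define
\[
r_b(u)=2\,\mathrm{Re}\Big(u_{-b}\sum_lM_{bl}u_l\Big),\qquad m_b=\max\Big\{|\mathrm{Re}\,M_{bb}|,\ \max_{l\ne b}|M_{bl}|\Big\}.
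\]
The polynomial $r_b$ is the derivative of $|u_b|^2$ along $Mu$. It does not involve $\mathrm{Im}\,M_{bb}$.

Take $\psi=(|u_b|^2-1)r_b$ in Eq.~\eqref{eq:test}. Since $|u_b|=1$ at $\phi(Z)$, we get $\E r_b^2\lesssim\eps m_b$. As a function of $Z$, the polynomial $r_b$ has the distinct frequencies $0$ and $\pm(\omega_l-\omega_b)$, $l\in J\setminus\{b\}$. These form $\Xi_b$, so Lemma~\ref{lem:gram} gives $m_b^2\lesssim\E r_b^2$. Hence $m_b\lesssim\eps$.

Next take $\psi=\mathrm{Im}\,u_b$. This gives $|\sum_l\mathrm{Im}\,M_{bl}\,e^{-\|\omega_l\|^2/2}|\lesssim\eps$. Since $e^{-\|\omega_b\|^2/2}\ge B^{-C}$, we obtain $|\mathrm{Im}\,M_{bb}|\lesssim\eps$. Thus $\|M\|_F\lesssim\eps$.

\textbf{(II) The matrix $A_\perp$.} By Lemma~\ref{lem:gram} with $b=0$, we have $\Sigma\succeq e^{-CL}I_{2B}$. Take $S=X^\top A_\perp U$. Because $A^\top A_\perp=0$,
\[
\partial_\Delta\E_\vartheta S=\E\|A_\perp\phi\|^2,\qquad\|S\|_{L^2}\lesssim\|A_\perp\|_F .
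\]
The second bound holds because, under $P_\vartheta$, the vector $A_\perp^\top X$ is centered Gaussian with second moment $\sigma_x^2\|A_\perp\|_F^2$. In particular, it does not depend on $d_x$. Eq.~\eqref{eq:info} gives $\|A_\perp\|_F\lesssim\eps$, and so $\|\dot A\|_F\lesssim\eps$.

\textbf{(III) The treatment and outcomes.} Take $S=W\Delta_w^\top U$. Then $\|S\|_{L^2}\lesssim\|\Delta_w\|$ and
\[
\partial_\Delta\E_\vartheta S=\E[\varphi'(f_w)v_w^2]+\E[\varpi\,\Delta_w^\top M\phi].
\]
Since $|f_w|\le H$, Eq.~\eqref{eq:info} and the bound on $\Sigma$ give $\|\Delta_w\|\lesssim\eps$. Now take $S=WY\Delta_1^\top U$. Then $\|S\|_{L^2}\lesssim\|\Delta_1\|$ and
\[
\partial_\Delta\E_\vartheta S=\E[\varpi v_1^2]+\E[\varphi'(f_w)v_wf_1v_1]+\E[\varpi f_1\Delta_1^\top M\phi].
\]
The last two terms have modulus $\lesssim\eps\|\Delta_1\|$, so $\|\Delta_1\|\lesssim\eps$. The statistic $(1-W)Y\Delta_0^\top U$ bounds $\Delta_0$ in the same way. This proves $\I(\vartheta)\succeq e^{-CL}I_D$.

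\textbf{(IV) The risk.} By continuity, $\tr\I(\vartheta^s)^{-1}\le2De^{CL}$ on a small ball around $\theta_*$. Eq.~\eqref{eq:trace} and $\Risk_1\le\Risk_2^{1/2}$ give the upper bound. The lower bound follows from part (i), since $T\to0$.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:few}

Let $p=d_x+1$, $o=(x/\sigma_x,y/\sigma_y)$ and $F=(f_{x_1}/\sigma_x,\dots,f_{x_{d_x}}/\sigma_x,f_1/\sigma_y)$. Then $\|F\|\le C$. On $\{W=1\}$, the density of $o$ relative to the standard Gaussian measure $\gamma$ on $\R^p$ is
\[
g(o)=\E\big[\varpi\,e^{o^\top F-\|F\|^2/2}\big]=\sum_\alpha\frac{\mathrm{He}_\alpha(o)}{\alpha!}\,\E[\varpi F^\alpha],
\]
and $g(o)\ge ce^{-C\|o\|}$.

Let $k\asymp B^{1/p}$ be the largest integer with $\binom{k-1+p}p\le B$. Counting linear constraints gives a unit direction $\Delta$, supported on the block $\vartheta_1$, such that $\partial_\Delta\E[\varpi F^\alpha]=0$ for $|\alpha|<k$. The remaining derivatives have modulus at most $C^{|\alpha|}$. This direction does not change the law on $\{W=0\}$.

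Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4(\gamma)}\le3^{|\alpha|/2}\sqrt{\alpha!}$. Also $\alpha!\ge|\alpha|!/p^{|\alpha|}$. By Cauchy--Schwarz, for large $B$,
\[
\Delta^\top\I(\vartheta)\Delta=\int\frac{(\partial_\Delta g)^2}{g}\,d\gamma\le C\|\partial_\Delta g\|_{L^4(\gamma)}^2\le\Big(\sum_{l\ge k}\frac{C^l}{\sqrt{l!}}\Big)^2\le e^{-cB^{1/p}\log B}.
\]
This proves the proposition.\qed

\begin{thebibliography}{99}\small
\bibitem[Arnold et al.(1988)]{agv} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. \emph{Singularities of Differentiable Maps, Volume II}. Birkh\"auser, 1988.
\bibitem[Assouad(1983)]{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
\bibitem[Balanov et al.(2026)]{balanov} A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.
\bibitem[Belkin(2018)]{belkin} M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018.
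\bibitem[Brudnyi and Ganzburg(1973)]{bg} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya}, 7, 1973.
\bibitem[Guo et al.(2026)]{guo} X. Guo et al. A survey on federated causal discovery and inference. arXiv:2606.23741, 2026.
\bibitem[H\'ajek(1972)]{hajek} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symposium}, 1972.
\bibitem[Han et al.(2021)]{han} L. Han, J. Hou, K. Cho, R. Duan and T. Cai. Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313, 2021.
\bibitem[Kennedy et al.(2022)]{kennedy} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. arXiv:2203.00837, 2022.
\bibitem[Khemakhem et al.(2020)]{khemakhem} I. Khemakhem, D. Kingma, R. Monti and A. Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}, 2020.
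\bibitem[Kivva et al.(2022)]{kivva} B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem[Kuroki and Pearl(2014)]{kuroki} M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101, 2014.
\bibitem[Liu and Neykov(2026)]{liu} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem[Louizos et al.(2017)]{louizos} C. Louizos et al. Causal effect inference with deep latent-variable models. \emph{NeurIPS}, 2017.
\bibitem[Miao et al.(2018)]{miao} W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.
\bibitem[Rahimi and Recht(2007)]{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
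\bibitem[Rissanen and Marttinen(2021)]{rissanen} S. Rissanen and P. Marttinen. A critical look at the consistency of causal estimation with deep latent variable models. \emph{NeurIPS}, 2021.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vo et al.(2022)]{vo} T. V. Vo, A. Bhattacharyya, Y. Lee and T.-Y. Leong. An adaptive kernel approach to federated learning of heterogeneous causal effects. \emph{NeurIPS}, 2022. arXiv:2301.00346.
\bibitem[Vollmer et al.(2026)]{vollmer} S. Vollmer, N. Pfister and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.
\bibitem[Wu and Yang(2020)]{wu} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\bibitem[Yomdin(1983)]{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Mathematische Annalen}, 264, 1983.
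\bibitem[Yomdin and Comte(2004)]{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
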